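# Continuous chain-ladder with unobserved claim types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of outstanding liabilities for a portfolio of $r$ unobserved claim types whose shares change with the accident date, so that the multiplicative structure behind chain-ladder fails. Claims form a Poisson process of volume $n$, with one payment each and bounded second moments. If the accident and development patterns are Lipschitz and linearly independent in every neighbourhood of the origin, the paid triangle still yields a consistent reserve as $n\to\infty$ and its bin-width $h$ tends to zero. For $r\ge2$, Hölder smoothness $\beta>r-1$ and uniformly nonsingular Wronskians at the origin, the minimax error per unit of volume is of exact order
$$n^{-(\beta+1)/(2\beta+2r)}+h^{\beta+1}.$$
It is attained by matrix-valued development factors, which under further conditions also give prediction intervals. Finally, suppose that each type has its own date-independent size distribution and that known test functions tell these distributions apart. Individual claims then reduce the error to order $(\log n/n)^{1/2}$. For a class with bounded integer sizes, every paid triangle with $h\ge n^{-1/2+\varepsilon}$ is worse by a power of $n$.

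## 1 Introduction

A run-off triangle records payments by accident period and development period. Chain-ladder completes the triangle by applying one development pattern to all of its rows. Most portfolios, however, contain several kinds of claims. Some settle quickly and others slowly, and their proportions drift. Even if chain-ladder suits each kind, it need not suit their sum (Ajne, 1994). The usual remedy is to split the portfolio, which requires the kind of each claim to be known.

Continuous chain-ladder makes the underlying assumption explicit at the level of individual claims. It was developed for claim counts by Martínez-Miranda et al. (2013) and Hiabu et al. (2016). Hiabu (2017) showed that aggregation into parallelogram-shaped cells causes a bias even when the individual model is multiplicative. Bischofberger, Hiabu and Isakson (2019) included claim sizes through cost-weighted densities. They proved consistency of the development factors when the number of claims grows and the bin-width shrinks. They assume that accident date and delay are independent and that the expected claim size is multiplicative, and they report that their motor data do not fully satisfy these conditions. They leave the estimation theory of the reserve itself open. Other extensions prescribe the form of the interaction, as a seasonal effect (Lee et al., 2015) or as operational time (Lee et al., 2017).

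In this paper the cost-weighted density is a sum of $r$ products of unknown functions. We keep the restriction to independent claims with a single payment. We first show that one predictor is consistent for every $r$, provided the patterns are Lipschitz and linearly independent near the origin. Our main result concerns $r\ge2$ patterns of smoothness $\beta>r-1$ that satisfy a Wronskian condition. It determines the optimal prediction error jointly in the volume and the bin-width:
$$\inf_{\widetilde R}\ \sup\ n^{-1}E|\widetilde R-R|\ \asymp\ n^{-(\beta+1)/(2\beta+2r)}+h^{\beta+1}.$$
Each additional hidden type therefore costs a power of $n$, whereas the order of the aggregation error does not depend on $r$. The estimator uses only the ordinary paid triangle.

We also ask when individual claims improve on the triangle. Over the class just described they do not improve the rate, once the triangle has $n^{1/(2\beta+2r)}$ periods. If the types have distinguishable size distributions, they can improve it by a power of $n$. Huang et al. (2016) compare individual and aggregate methods through their asymptotic variances in a discrete-time model, and Van Oirbeek (2026) studies which dispersion parameters a paid triangle identifies. We are not aware of an earlier separation in rates of convergence.

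Several of our ingredients come from other fields. The algebra behind identification is that of unique minimal rank extensions of triangular operators (Kaashoek and Woerdeman, 1988). Recovering a low-rank matrix from some of its rows and columns is the skeleton method of Goreinov et al. (1997). For statistical completion with structured missingness see Cai et al. (2016) and Choi and Yuan (2023). Matrix development factors for several *observed* triangles appear in Zhang (2010). The use of a third variable to resolve a mixture follows Hall and Zhou (2003) and Allman et al. (2009). Slow rates caused by poorly observed regions are familiar from Khan and Tamer (2010).

The new difficulty lies in the corners of the triangle. There the patterns become almost collinear, and inversion amplifies both the noise and the parallelogram bias. We prevent the amplification of the bias by combining a local filter with integration weights that have vanishing moments.

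Section 2 introduces the model and Section 3 the estimator. Section 4 gives optimal rates and prediction intervals. Section 5 treats individual claim sizes. The proofs are collected in the appendix.

## 2 Mathematical framework

A claim has an accident date $U$, a delay $T$ and a size $Z$. Time is scaled so that today's date and the maximal delay both equal one. A claim is observed if $(U,T)$ lies in $\mathcal I=\{(u,t)\in[0,1]^2:u+t\le1\}$. We use a Poisson description as in Norberg (1993).

**[M1]** The claims form a Poisson process on $[0,1]^2\times[0,\infty)$ with intensity $n\,p(u,t)\,Q(dz\mid u,t)\,du\,dt$, where $p$ is integrable and $Q$ is a probability kernel.

We call $(p,Q)$ a portfolio and put $f_j(u,t)=p(u,t)\int z^jQ(dz\mid u,t)$. Up to normalization, $f=f_1$ is the cost-weighted density. Below, $L\geq1$ is a constant.

**[M2]** It holds that $f_2\le L$.

**[MIX]** There are Lipschitz functions $a,b:[0,1]\to\mathbb R^r$ such that
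$$f(u,t)=a(u)^\top b(t)=\sum_{l=1}^ra_l(u)b_l(t).$$

**[SEP]** For every $s\in(0,1]$, the components of $a$ are linearly independent on $[0,s]$, and so are those of $b$.

The *paid triangle* has $m$ periods of width $h=1/m$. For $i,j\ge0$ with $i+j<m$, its entry $X_{ij}$ is the total size of the claims with
$$\lfloor U/h\rfloor=i,\qquad \lfloor (U+T)/h\rfloor=i+j.$$
For $j\ge1$ this cell is a parallelogram. The outstanding liabilities $R$ are the total size of the claims with $U+T>1$.

**Proposition 2.1.** *There is a predictor $\widetilde R$, depending only on $n$ and the paid triangle, with the following property. For every $r$, every $L$ and every portfolio satisfying [M1], [M2], [MIX] and [SEP], we have $(\widetilde R-R)/n\to0$ in probability as $n\to\infty$ and $h\to0$.*

**Proof.** See Appendix A.1.

**Remark 1** (Chain-ladder assumptions). A claim type satisfying [CLM1] and [CLM2] of Bischofberger et al. (2019) contributes one product to $f$. Their structure is thus the case $r=1$. We do not require the components to be positive. Hence [MIX] also covers additive effects of $U$ and $T$ on the expected size, and calendar effects that are trigonometric polynomials.

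**Remark 2** (Separation). Condition [SEP] is needed to identify $f$. Suppose that $v^\top b$ vanishes on $[0,s]$ but not everywhere. Add $\chi(u)v$ to $a$, where $\chi\neq0$ is supported in $(1-s,1)$. This changes $f$, but not on $\mathcal I$, and it preserves strict positivity if $\chi$ is small. The same argument applies with $a$ and $b$ exchanged.

**Remark 3** (Predicting outstanding liabilities). Let $\tau=\iint_{[0,1]^2} f$. An estimator $\widehat\tau$ gives the predictor
$$\widehat R=n\widehat\tau-\sum_{i+j<m}X_{ij}. \tag{1}$$
The difference between $\widehat R-R$ and $n(\widehat\tau-\tau)$ has mean zero and variance at most $nL$. It therefore suffices to estimate $\tau$.

## 3 Matrix-valued development factors

From now on $r\ge2$, $\beta>r-1$ and $q=\lceil\beta\rceil$, so that $r\le q$. We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\mathcal P$ for the polynomials of degree less than $q$.

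**[S1]** The functions $a,b$ and their derivatives up to order $q-1$ are bounded by $L$. The derivatives of order $q-1$ are Hölder continuous with exponent $\beta-q+1$ and constant $L$.

**[S2]** The Wronskian matrices $\mathcal W_a=(a(0),\dots,a^{(r-1)}(0))$ and $\mathcal W_b=(b(0),\dots,b^{(r-1)}(0))$ are invertible, with $|\mathcal W_a^{-1}|,|\mathcal W_b^{-1}|\le L$.

Condition [S2] implies [SEP]. For large $L$ it holds, for instance, for exponential patterns with distinct rates. For two positive types, invertibility means that $a_1/a_2$ and $b_1/b_2$ have nonzero derivatives at zero.

### 3.1 From parallelograms to rectangles

Because the cells are sheared, their means do not in general come from a matrix of rank $r$. We first repair this locally. For continuous functions on $[0,q]$ and coefficients $c_{ij}$, put
$$\mathcal E(g,\tilde g)=\sum_{i,j=0}^{q-1}c_{ij}\int_0^1g(i+x)\,\tilde g(j+1-x)\,dx-\frac1{q^2}\int_0^qg\int_0^q\tilde g .$$
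Let $d_j(g)$ be the uniform distance from $g$ to the polynomials of degree less than $j$.

**Lemma 3.1.** *There are unique coefficients $c_{ij}$ for which $\mathcal E$ vanishes on $\mathcal P\times\mathcal P$. For these coefficients,*
$$|\mathcal E(g,\tilde g)|\le C_q\{d_q(g)\,d_1(\tilde g)+d_1(g)\,d_q(\tilde g)\}.$$

**Proof.** See Appendix A.2.

For $q=2$ the coefficients are $c_{00}=c_{11}=1/3$ and $c_{01}=c_{10}=1/6$. Let $\delta=qh$ and $M=\lfloor m/q\rfloor$, and define a coarser triangle by
$$Y_{IJ}=\frac1{nh^2}\sum_{i,j=0}^{q-1}c_{ij}X_{qI+i,\,qJ+j+1},\qquad I,J\ge0,\quad I+J\le M-2 .$$
Its entries are independent. We will see that $EY_{IJ}$ is close to $\bar a(I\delta)^\top\check b(J\delta)$, where
$$\bar g(x)=\int_0^1g(x+\delta y)\,dy,\qquad \check g(x)=\int_0^1\bar g(x+hy)\,dy .$$
Both averaging maps are bijections of $\mathcal P$.

### 3.2 Local polynomial weights

Take a window of at least $q$ consecutive integers $I$ and a linear functional $\Lambda$ on $\mathcal P$. Fit an element of $\mathcal P$ by least squares to values given at the points $I\delta$, and apply $\Lambda$ to the fit (Fan and Gijbels, 1996). The result is a weighted sum of the values. We say that its weights *represent* $\Lambda$ on the window. They satisfy $\sum_Iw_IP(I\delta)=\Lambda(P)$ for all $P\in\mathcal P$.

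Let $s_*\le1/4$ be a constant depending only on $\beta$ and $L$; it is chosen in Appendix A.3. A *bandwidth* is a number $s=N\delta\le s_*$ with an integer $N\ge q$. Let $K$ be the largest integer with $2^Ks\le s_*$, and put
$$N_k=2^{K-k}N,\qquad s_k=N_k\delta,\qquad I_k=M-2N_k\qquad(k=0,\dots,K).$$
Thus $s_0>s_*/2$, $s_K=s$ and $3N_0\le M$.

The first family of weights separates the types. Let $\psi_k$ be the $\mathbb R^r$-valued weights that represent $P\mapsto(P(0),\dots,P^{(r-1)}(0))^\top$ on $\{0,\dots,N_k-1\}$.

The second family integrates over $[0,1]$ without entering the corner. For every continuous $g$,
$$\begin{aligned}
\int_0^1g&=\delta\sum_{I<I_k}\bar g(I\delta)+\int_{I_k\delta}^1g,\\
\int_0^1g&=\int_0^1\!\!\int_0^{hy}g(t)\,dt\,dy+\delta\sum_{J<I_k}\check g(J\delta)+\int_0^1\!\!\int_{I_k\delta+hy}^1g(t)\,dt\,dy .
\end{aligned}\tag{2}$$
For $g\in\mathcal P$, the integrals on the right are linear functionals of $\bar g$ in the first line and of $\check g$ in the second. Represent the two integrals at the right boundary on $\{I_k,\dots,I_k+N_k-1\}$, and the one at the left boundary on $\{0,\dots,q-1\}$. The two lines then become integration rules $\sum_IV_{kI}\bar g(I\delta)$ and $\sum_JW_{kJ}\check g(J\delta)$, both exact on $\mathcal P$. We use their increments
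$$v_0=V_0,\quad w_0=W_0,\qquad v_k=V_k-V_{k-1},\quad w_k=W_k-W_{k-1}\quad(k\ge1).$$
For $k\ge1$ the increments annihilate $\mathcal P$ and are supported in $[M-4N_k,\,M-N_k)$.

### 3.3 The estimator

For scalar or vector weights, put $S(v,w)=\sum_{I,J}v_IY_{IJ}w_J^\top$. Define a row vector and a column vector by
$$\widehat x=\sum_{k=0}^KS(v_k,\psi_k)\,S(\psi_0,\psi_k)^{-1},\qquad \widehat y=\sum_{k=0}^KS(\psi_k,\psi_0)^{-1}S(\psi_k,w_k). \tag{3}$$
These sums involve only entries with $I+J\le M-2$. Our estimator is
$$\widehat\tau=\widehat x\;S(\psi_0,\psi_0)\;\widehat y, \tag{4}$$
truncated to $[0,2L^2]$ and set to zero if an inverse does not exist. The predictor $\widehat R$ is given by (1).

The $r\times r$ matrix $S(\psi_0,\psi_k)^{-1}S(\psi_0,\psi_0)$ is a development factor from age $s_k$ to age $s_0$. It is estimated from old accident periods and applied to recent ones. If each $\psi_k$ were replaced by the indicator of its window, the factor would be a ratio of cumulative payments, as in chain-ladder.

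## 4 Estimating outstanding liabilities

Let $\mathcal F$ be the class of portfolios satisfying [M1], [M2], [MIX], [S1] and [S2], and put
$$\rho_n=n^{-(\beta+1)/(2\beta+2r)}.$$

**Theorem 4.1.** *Let $r\ge2$ and $\beta>r-1$, and let $L$ be sufficiently large. There are constants $c,C>0$ such that the following hold for all sufficiently large $n$ and $m$, with no relation between the two.*

*(a) If $s$ is the smallest bandwidth with $s\ge n^{-1/(2\beta+2r)}$, then*
$$\sup_{\mathcal F}n^{-1}E|\widehat R-R|\le C(\rho_n+h^{\beta+1}).$$

*(b) Every predictor $\widetilde R$ based on the paid triangle satisfies*
$$\sup_{\mathcal F}n^{-1}E|\widetilde R-R|\ge c\,(\rho_n+h^{\beta+1}).$$

*(c) Every predictor $\widetilde R$ based on the observed individual claims satisfies*
$$\sup_{\mathcal F}n^{-1}E|\widetilde R-R|\ge c\,\rho_n.$$

**Proof.** See Appendices A.4 and A.5.

For two types and $\beta=2$ the optimal error is $n^{-3/8}+h^3$. The lower bounds already hold for mixtures with positive components and a known development pattern $b$. The proof also gives the bound $ch^{\beta+1}$ for each fixed $h$, so no method is consistent throughout $\mathcal F$ at a fixed level of aggregation.

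**Remark 4** (Number of types). Part (a) remains true if $r\in\{2,\dots,q\}$ is unknown; see the end of Appendix A.4. The tuning does depend on $\beta$ and $L$. We do not study their data-driven choice or the finite-sample performance of the estimator.

For prediction intervals we need the corner to matter for the total. Let $\theta^\top$ be the last row of $\mathcal W_b^{-1}$. Then $\theta^\top b(t)=O(t^{r-1})$, so this is the combination of development patterns that is hardest to see at short delays.

**[S3]** It holds that $\theta^\top\int_0^1b\ne0$.

For example, $b_l(t)=e^{-lt}$ gives $\theta^\top b(t)=e^{-t}(1-e^{-t})^{r-1}/(r-1)!$, and [S3] holds.

Let $X^{(2)}_{ij}$ be the triangle formed from $Z^2$ in place of $Z$. With $S_0=S(\psi_0,\psi_0)$, define
$$\widehat\omega_{IJ}=\sum_{k=0}^K\Big\{v_{kI}\,\psi_{kJ}^\top S(\psi_0,\psi_k)^{-1}S_0\,\widehat y+\widehat x\,S_0\,S(\psi_k,\psi_0)^{-1}\psi_{kI}\,w_{kJ}\Big\},$$
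$$\widehat\varsigma^{\,2}=h^{-4}\sum_{I,J}\widehat\omega_{IJ}^2\sum_{i,j=0}^{q-1}c_{ij}^2X^{(2)}_{qI+i,\,qJ+j+1}.$$

**Theorem 4.2.** *Fix a portfolio in $\mathcal F$ that satisfies [S3], with $f_2$ bounded away from zero and $f_4$ bounded. Let $n\to\infty$, and let the bandwidth satisfy $ns^{2r}\ge1$ and $ns^{2\beta+2r}\to0$. Then*
$$(\widehat R-R)/\widehat\varsigma\to N(0,1)$$
*in distribution, and $\widehat\varsigma$ is of exact order $n^{1/2}s^{1-r}$ in probability.*

**Proof.** See Appendix A.6.

Such bandwidths exist whenever $h=o(n^{-1/(2\beta+2r)})$.

## 5 Individual claim sizes

So far the sizes have served only as weights. They can also carry information about the hidden types. Fix a known function $\zeta:[0,\infty)\to\mathbb R^r$ with $|\zeta|\le1$, for example the vector of indicators of $r$ size bands.

**[Z]** The intensity in [M1] equals
$$n\sum_{l=1}^r\mu_l^{-1}a_l(u)b_l(t)\,Q_l(dz)\,du\,dt,$$
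where $Q_l$ is a distribution with mean $\mu_l$, and $a_l,b_l,\mu_l\ge1/L$. The matrix $H$ with rows $\mu_l^{-1}\int\zeta^\top dQ_l$ is invertible, with $|H^{-1}|\le L$.

Let $\mathcal G$ consist of the portfolios in $\mathcal F$ that satisfy [Z]. The $Q_l$ are unknown and may have the same support, so the size of a claim need not reveal its type.

Let $Y^\zeta_{IJ}\in\mathbb R^r$ be defined like $Y_{IJ}$, with $\zeta(Z)$ in place of $Z$. Put
$$S_k^{\zeta}(v)=\frac1{N_k}\sum_{I}\sum_{J<N_k}v_I(Y^\zeta_{IJ})^\top,\qquad \widetilde S_k^{\zeta}(w)=\frac1{N_k}\sum_{I<N_k}\sum_JY^\zeta_{IJ}w_J^\top .$$
Define $\widehat R^\zeta$ by (1) and (4), after replacing (3) with
$$\widehat x=\sum_{k=0}^KS^\zeta_k(v_k)S_k^\zeta(\psi_0)^{-1},\qquad \widehat y=\sum_{k=0}^K\widetilde S^\zeta_k(\psi_0)^{-1}\widetilde S_k^\zeta(w_k).$$

**Theorem 5.1.** *Let $r\ge2$ and $\beta>r-1$. The following hold for all sufficiently large $n$ and $m$, with positive constants that do not depend on them.*

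*(a) If $s$ is the smallest bandwidth with $s\ge n^{-1/(2\beta+2)}$, then*
$$\sup_{\mathcal G}n^{-1}E|\widehat R^\zeta-R|\le C\{(\log n/n)^{1/2}+h^{\beta+1}\}.$$

*(b) Suppose that some portfolio in $\mathcal G$ satisfies [S3], satisfies all bounds involving $L$ strictly, and has sizes in a finite set $\{1,\dots,d\}$, with $Q_l\{1\}>0$ for some $l$. If $nh^2\ge1$, then every predictor $\widetilde R$ based on the paid triangle satisfies*
$$\sup_{\mathcal G}n^{-1}E|\widetilde R-R|\ge c\,\{\min(h,\rho_n)+h^{\beta+1}\}.$$

**Proof.** See Appendix A.7.

For an example in (b), let $\zeta$ consist of the indicators of the sizes $1,\dots,r$. Take any linearly independent distributions $Q_l$ on these sizes, $a_l(u)=e^{lu}$, $b_l(t)=e^{-lt}$ and a large $L$.

With individual records the bin-width can be chosen freely, and (a) gives the rate $(\log n/n)^{1/2}$. By (b), the paid triangle loses a power of $n$ whenever $h\ge n^{-1/2+\varepsilon}$, that is, whenever the expected number of claims per cell grows like a power of $n$. For $h\ge\rho_n$ the bound in (b) is sharp, by Theorem 4.1(a). We do not claim that it is sharp for smaller $h$, or that the logarithm in (a) is necessary.

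## A Proofs

Constants $c,C>0$ may change from line to line. They never depend on $n$, $h$, $s$ or $k$. In the proofs of Theorems 4.1(a) and 5.1(a) they are also uniform over the class. For a random vector or matrix $D$ we write $\|D\|_2=(E|D|^2)^{1/2}$ and $\operatorname{sd}(D)=\|D-ED\|_2$.

### A.1 Proof of Proposition 2.1

Let $G=\lceil\min(m,n)^{1/4}\rceil$ and divide the unit square into $G^2$ equal squares. On each square $D\subset\mathcal I$ put $\widehat f=G^2n^{-1}\sum_{(ih,jh)\in D}X_{ij}$, and put $\widehat f=0$ elsewhere.

The union of the cells assigned to $D$ differs from $D$ by an area $O(h/G)$. On $D$ the bias is therefore $O(hG+1/G)$ and the variance is $O(G^2/n)$. The rest of $\mathcal I$ has area $O(1/G)$. Hence
$$\epsilon:=\|\widehat f-f\|_{L^2(\mathcal I)}=O_p(G^{-1/2}).$$

For $s\le1/2$, let $F_s$ be the operator $g\mapsto\int_0^sf(\cdot,t)g(t)\,dt$ on $L^2[0,s]$. Define two functions on $[0,s]$ by
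$$\phi_s(t)=\int_0^{1-s}f(u,t)\,du,\qquad \tilde\phi_s(u)=\int_0^{1-s}f(u,t)\,dt.$$
These three objects use $f$ only on $\mathcal I$. Their plug-in versions have errors at most $\epsilon$, simultaneously for all $s$.

We have $F_s=\mathcal A\mathcal B^*$, where $\mathcal Av=a^\top v$ and $\mathcal Bv=b^\top v$ are injective maps from $\mathbb R^r$ to $L^2[0,s]$ by [SEP]. So $F_s$ has rank $r$, and its Moore–Penrose inverse satisfies $\mathcal B^*F_s^+\mathcal A=\mathrm{Id}$. Consequently
$$\langle\phi_s,F_s^+\tilde\phi_s\rangle=\Big(\int_0^{1-s}a\Big)^{\!\top}\int_0^{1-s}b=\tau+O(s). \tag{5}$$

Let $\widehat s$ be the smallest $s\in\{2^{-1},\dots,2^{-G}\}$ for which $\widehat F_s$ has as many singular values above $G^{-1/8}$ as $\widehat F_{1/2}$. For each fixed $s$ this number equals $r$ with probability tending to one. Therefore $\widehat s\to0$ in probability.

Obtain $\widetilde F$ from $\widehat F_{\widehat s}$ by deleting the remaining singular values. With probability tending to one, $\widetilde F$ has rank $r$, it satisfies $\|\widetilde F-F_{\widehat s}\|\le2\epsilon$, and both pseudo-inverses have norm at most $2G^{1/8}$. For operators of equal finite rank, Wedin (1973) gives
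$$\|\widetilde F^+-F^+\|\le3\|\widetilde F^+\|\,\|F^+\|\,\|\widetilde F-F\|.$$
Hence the plug-in version of (5), with $s=\widehat s$ and $\widetilde F^+$, equals $\tau+O(\widehat s)+O_p(G^{-1/4})$. Remark 3 completes the proof. ∎

### A.2 Proof of Lemma 3.1

Consider the polynomials $P$ in two variables with degree less than $q$ in each. The map $P\mapsto\int_0^1P(\cdot+x,\cdot+1-x)\,dx$ preserves this space. It sends each monomial to itself plus terms of lower total degree, so it is a bijection. Evaluation on $\{0,\dots,q-1\}^2$ is also a bijection. The $q^2$ functionals $P\mapsto\int_0^1P(i+x,j+1-x)\,dx$ therefore form a basis of the dual space. This gives existence and uniqueness of the $c_{ij}$.

Taking $g=1$ gives
$$\sum_j\Big(\sum_ic_{ij}-\frac1q\Big)\int_j^{j+1}\tilde g=0\qquad(\tilde g\in\mathcal P).$$
The $q$ functionals $\int_j^{j+1}$ are linearly independent on $\mathcal P$, since a polynomial annihilated by all of them has $q$ zeros. So $\sum_ic_{ij}=1/q$, and $\mathcal E(1,\tilde g)=0$ for *every* continuous $\tilde g$. In the same way $\mathcal E(g,1)=0$.

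Let $P,\tilde P\in\mathcal P$ be best uniform approximations of $g,\tilde g$. Then
$$\mathcal E(g,\tilde g)=\mathcal E(g-P,\tilde g)+\mathcal E(P,\tilde g-\tilde P).$$
We may subtract any constant from $\tilde g$ in the first term and from $P$ in the second. The bound follows because $\mathcal E$ is a bounded bilinear form and $d_1(P)\le d_1(g)+d_q(g)\le2d_1(g)$. ∎

### A.3 Bias and variance of the weighted sums

**Size of the weights.** The Gram matrices $\big(N^{-1}\sum_{I<N}(I/N)^{i+j}\big)_{i,j<q}$ are positive definite for $N\ge q$ and converge to a positive definite limit. Their inverses are therefore uniformly bounded. It follows that weights representing $\Lambda$ on a window of $N$ points are bounded by $C\|\Lambda\|/N$. Here $\|\Lambda\|$ refers to the uniform norm on the corresponding interval of length $N\delta$.

The derivatives defining $\psi_k$ have norm at most $Cs_k^{1-r}$. The right boundary functionals in (2) have norm at most $Cs_k$. Indeed, $1-I_k\delta\le3s_k$, and after rescaling each averaging map is the identity plus a bounded nilpotent map, so its inverse is bounded. Likewise the left boundary functional has norm at most $Ch$. Thus $|\psi_{kJ}|\le C\delta s_k^{-r}$ and $|V_{kI}|,|W_{kI}|\le C\delta$. Using the supports, and $s_0>s_*/2$ when $k=0$, we obtain
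$$\sum_I|v_{kI}|\le Cs_k,\quad \sum_I v_{kI}^2\le C\delta s_k,\quad \sum_J|\psi_{kJ}|\le Cs_k^{1-r},\quad \sum_J|\psi_{kJ}|^2\le C\delta s_k^{1-2r}. \tag{6}$$
The bounds for $v_k$ also hold for $w_k$.

**Deterministic targets.** Put
$$A(v)=\sum_Iv_I\,\bar a(I\delta)^\top,\qquad B(w)=\sum_J\check b(J\delta)\,w_J^\top,\qquad A_k=A(\psi_k),\qquad B_k=B(\psi_k).$$
Let $\eta=\min(1,\beta+1-r)>0$. The functions $\bar a$ and $\check b$ obey the bounds of [S1]. Their derivatives at zero of order less than $r$ differ from those of $a$ and $b$ by $O(\delta^\eta)$. Taylor's formula and (6) give
$$|A_k-\mathcal W_a^\top|+|B_k-\mathcal W_b|\le C_1s_k^\eta,$$
where $C_1$ does not depend on $s_*$. We choose $s_*\le1/4$ such that $C_1s_*^\eta\le1/(2L)$ for each $r\le q$. Then $A_k$ and $B_k$ are bounded, and
$$|A_k^{-1}|,\ |B_k^{-1}|\le2L. \tag{7}$$

The error made in each boundary term of (2) vanishes on $\mathcal P$. It involves an interval of length $O(s_k)$ and is a functional of norm $O(s_k)$. Subtracting a Taylor polynomial gives
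$$\Big|A(V_k)-\int_0^1a^\top\Big|+\Big|B(W_k)-\int_0^1b\Big|\le Cs_k^{\beta+1},\qquad |A(v_k)|+|B(w_k)|\le Cs_k^{\beta+1}. \tag{8}$$
The second bound follows from the first, and for $k=0$ from $s_0>s_*/2$.

**Bias.** Let $b^\circ(t)=\int_0^1b(t+hy)\,dy$. A change of variables shows that
$$\frac{EX_{i,j+1}}{nh^2}=\int_0^1a\{h(i+x)\}^\top b^\circ\{h(j+1-x)\}\,dx .$$
For $x\in[0,q]$ define
$$a^v(x)=\sum_Iv_I\,a(I\delta+hx)^\top,\qquad b^w(x)=\sum_Jb^\circ(J\delta+hx)\,w_J^\top.$$
Their means over $[0,q]$ are $A(v)$ and $B(w)$. Extending $\mathcal E$ to matrix products, we get the exact formula
$$ES(v,w)-A(v)B(w)=\mathcal E(a^v,b^w). \tag{9}$$

Taylor's formula on each block gives $d_q(a^v)\le Ch^\beta\sum_I|v_I|$. The mean value theorem gives
$$d_1(a^v)\le Ch\sup_x\Big|\sum_Iv_I\,a'(I\delta+hx)^\top\Big|.$$
On the support of $\psi_k$, or of $v_k$ with $k\ge1$, the function $a'(\cdot+hx)$ is an element of $\mathcal P$ with bounded coefficients plus a remainder $O(s_k^{\beta-1})$. The weights $v_k$ annihilate the polynomial part, and the weights $\psi_k$ map it to a bounded matrix. With (6) this yields
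$$\begin{aligned}
d_q(a^{v_k})&\le Ch^\beta s_k, & d_1(a^{v_k})&\le Chs_k^\beta,\\
d_q(a^{\psi_k})&\le Ch^\beta s_k^{1-r}, & d_1(a^{\psi_k})&\le Ch(1+s_k^{\beta-r}).
\end{aligned}\tag{10}$$
For $v_0$ these bounds hold because $s_0>s_*/2$. The same bounds hold for $b^{w_k}$ and $b^{\psi_k}$. Lemma 3.1, applied entrywise in (9), now gives
$$|ES(v_k,\psi_k)-A(v_k)B_k|\le Ch^{\beta+1}s_k^\eta,\qquad |ES(\psi_0,\psi_k)-A_0B_k|\le Ch^{\beta+1}s_k^{1-r}. \tag{11}$$
The first bound is summable over $k$, although the weights $\psi_k$ grow towards the corner.

**Variance.** The $Y_{IJ}$ are independent, and by [M2] their variances are at most $C/(n\delta^2)$. So (6) gives
$$\operatorname{sd}S(v_k,\psi_k)\le Cn^{-1/2}s_k^{1-r},\qquad \operatorname{sd}S(\psi_0,\psi_k)\le Cn^{-1/2}s_k^{1/2-r}. \tag{12}$$
The sums $S(v_k,\psi_k)$ and $S(v_{k'},\psi_{k'})$ are independent for $|k-k'|\ge2$, since $v_k$ and $v_{k'}$ then have disjoint supports. The corresponding statements for $S(\psi_k,w_k)$ and $S(\psi_k,\psi_0)$ follow from the same bounds.

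### A.4 Proof of Theorem 4.1(a)

We state the main step in a form that also serves Theorem 5.1. Let $\nu\in\{1,r\}$, and put $\sigma_k=n^{-1/2}s_k^{1-\nu}$ and $\sigma^2=\sum_{k=0}^K\sigma_k^2$.

**Lemma A.1.** *Let $ns^{2\nu}\ge1$. Consider row vectors $D_k=x_k\Gamma_k+e_k$ and matrices $G_k=\Gamma_k+\Delta_k$, where $x_k$ and $\Gamma_k$ are deterministic, $|x_k|\le Cs_k^{\beta+1}$ and $|\Gamma_k^{-1}|\le C$. Suppose that*
$$|Ee_k|\le Ch^{\beta+1}s_k^\eta,\quad \operatorname{sd}(e_k)\le C\sigma_k,\quad |E\Delta_k|\le Ch^{\beta+1}s_k^{1-\nu},\quad \operatorname{sd}(\Delta_k)\le C\sigma_ks_k^{-1/2},$$
*and that $e_k$ and $e_{k'}$ are independent for $|k-k'|\ge2$. For small $h$ there is an event $\Omega$ with $\Pr(\Omega^c)\le C\sigma_K$ on which every $G_k$ is invertible and*
$$\sum_kD_kG_k^{-1}=\sum_kx_k+\xi+\varrho,\qquad \xi=\sum_k(e_k-Ee_k)\Gamma_k^{-1}.$$
*Here $\|\xi\|_2\le C\sigma$ and*
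$$E(|\varrho|\mathbf 1_\Omega)\le C\Big(\sum_k\sigma_ks_k^{1/2}+h^{\beta+1}\Big)\le C(\sigma+h^{\beta+1}).$$

**Proof.** The condition on $s$ gives $\sigma_k\le s_k$. Moreover $|E\Delta_k|\le Ch$, since $s_k\ge h$ and $\beta+2-\nu>1$. Let $\Omega$ be the event that $|\Gamma_k^{-1}\Delta_k|\le1/2$ for all $k$. For small $h$, Chebyshev's inequality gives
$$\Pr(\Omega^c)\le C\sum_k\sigma_k^2/s_k\le C\sigma_K^2/s\le C\sigma_K.$$
On $\Omega$ we have $|G_k^{-1}|\le C$ and
$$D_kG_k^{-1}-x_k=e_k\Gamma_k^{-1}-(e_k\Gamma_k^{-1}+x_k)\Delta_kG_k^{-1}.$$
Since $\|\Delta_k\|_2\le Cs_k^{1/2}$, the expected norm of the last term on $\Omega$ is at most
$$C(\|e_k\|_2+|x_k|)\|\Delta_k\|_2\le Cs_k^{1/2}(\sigma_k+h^{\beta+1}).$$
Together with $\sum_k|Ee_k|\le Ch^{\beta+1}$, this gives the first bound on $\varrho$. The second follows by Cauchy–Schwarz. Only neighbouring terms of $\xi$ can be correlated, so $\|\xi\|_2\le C\sigma$. ∎

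Apply the lemma with $\nu=r$ and
$$D_k=S(v_k,\psi_k),\quad G_k=S(\psi_0,\psi_k),\quad \Gamma_k=A_0B_k,\quad x_k=A(v_k)A_0^{-1}.$$
Its conditions hold by (7), (8), (11) and (12). After transposition it also applies to $\widehat y$. The targets of $\widehat x$ and $\widehat y$ are the bounded vectors
$$x=A(V_K)A_0^{-1},\qquad y=B_0^{-1}B(W_K).$$
By (8),
$$xA_0B_0y=A(V_K)B(W_K)=\tau+O(s^{\beta+1}). \tag{13}$$
The product in (4) is locally Lipschitz, and both $\widehat\tau$ and $\tau$ lie in $[0,2L^2]$. Whenever the inverses exist, it follows that
$$|\widehat\tau-\tau|\le C\{|\widehat x-x|+|\widehat y-y|+|S(\psi_0,\psi_0)-A_0B_0|+s^{\beta+1}\}.$$
The two exceptional events contribute at most $C\sigma_K$ to the expectation. Using $h\le s$ and Remark 3, we obtain
$$n^{-1}E|\widehat R-R|\le C(\sigma+s^{\beta+1}). \tag{14}$$
For $r\ge2$ we have $\sigma\le Cn^{-1/2}s^{1-r}$. The chosen bandwidth is of order $\max(h,n^{-1/(2\beta+2r)})$, which proves (a). ∎

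**Unknown $r$.** Let $\psi^*$ represent all derivatives at zero of order less than $q$, on a window that starts at zero and has length in $(s_*/2,s_*]$. As in Appendix A.3, $S(\psi^*,\psi^*)$ estimates $A(\psi^*)B(\psi^*)$ with bias $O(h^{\beta+1})$ and standard deviation $O(n^{-1/2})$.

This $q\times q$ matrix has rank at most $r$. By the argument for (7), its leading $r\times r$ block has smallest singular value at least $1/(4L^2)$. Hence, for small $h$, the number of singular values of $S(\psi^*,\psi^*)$ above $1/(8L^2)$ equals $r$ with probability $1-O(1/n)$. Since $\widehat\tau$ is bounded, using this number in place of $r$ adds $O(1/n)$ to (14).

### A.5 Proof of Theorem 4.1(b) and (c)

Under [M1], $R$ is independent of the observed claims. Jensen's inequality gives $E|\widetilde R-R|\ge E|\widetilde R-ER|$. Consider two portfolios whose data distributions have total variation distance $\mathrm{TV}$. The triangle inequality, integrated against the minimum of the two densities, gives the usual two-point bound (Tsybakov, 2009, Chapter 2):
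$$\max_{j=0,1}E_j|\widetilde R-R|\ge\tfrac12|E_1R-E_0R|\,(1-\mathrm{TV}). \tag{15}$$

We start from a reference portfolio whose intensity has the form displayed in [Z]. It has strictly positive $a_l$ and $b_l$, satisfies [S3], and satisfies the bounds of its class strictly. For the present theorem take $Z\equiv1$, $a_l(u)=e^{lu}$ and $b_l(t)=e^{-lt}$. This is the only place where $L$ must be large. Let $\chi\ge0$ be a nonzero smooth function with compact support in $(0,1)$, and let $\epsilon>0$ be a small constant.

**Sampling error.** For $s\le1$ and $\alpha\in[0,1]$, replace $a$ by
$$a^{[\alpha]}(u)=a(u)+\alpha\epsilon s^\beta\chi\{(1-u)/s\}\,\theta . \tag{16}$$
For small $\epsilon$, uniformly in $s$, these portfolios have positive components and remain in the class. Write $f^{[\alpha]}$ for their cost-weighted densities.

On $\mathcal I$ the perturbation is confined to $t\le1-u\le s$. This set has area at most $s^2$, and on it
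$$|f^{[1]}-f|\le C\epsilon s^{\beta+r-1}, \tag{17}$$
because $\theta^\top b(t)=O(t^{r-1})$. The total $\tau$ changes by $\epsilon s^{\beta+1}(\int\chi)\,\theta^\top\!\int b$, while $\int_{\mathcal I}f$ changes by $O(\epsilon s^{\beta+r+1})$. For small $s$, condition [S3] therefore gives
$$|E_1R-E_0R|\ge c\,\epsilon\,ns^{\beta+1}. \tag{18}$$

With $Z\equiv1$, the Kullback–Leibler divergence between the two observed Poisson processes is at most
$$n\int_{\mathcal I}(f^{[1]}-f)^2/f\le C\epsilon^2ns^{2\beta+2r}.$$
Take $s=n^{-1/(2\beta+2r)}$. For small $\epsilon$, Pinsker's inequality gives $\mathrm{TV}\le1/2$. Now (15) and (18) prove (c).

**Aggregation error.** Let $F(t)=\int_0^tb_1$ and $\chi_h(x)=\chi(3x)-\gamma_h\chi(3x-2)$, where $\gamma_h$ is chosen so that $\int_0^1\chi_h(x)F(hx)\,dx=0$. Then
$$0\le\gamma_h\le\frac{F(h/3)}{F(2h/3)}\le\frac1{1+\min b_1/\max b_1}<1 .$$
In particular $\int\chi_h\ge c$ for all $h$.

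Add $\epsilon h^\beta\chi_h\{(1-u)/h\}$ to $a_1$. For small $\epsilon$ the portfolio stays in the class. Only the last accident period is affected, and it has a single observed cell. The expected number of claims of each type in that cell is unchanged. So the paid triangle has the same distribution under both portfolios, while $ER$ changes by
$$n\epsilon h^{\beta+1}F(1)\int\chi_h\ge c\,nh^{\beta+1}.$$
By (15), the risk per unit of volume is at least $ch^{\beta+1}$. Together with (c), this proves (b). ∎

### A.6 Proof of Theorem 4.2

We use Lemma A.1 with $\nu=r\ge2$. The assumptions give $\sigma_K\le s\to0$ and $h^{\beta+1}\le s^{\beta+1}=o(\sigma_K)$. Moreover $\sum_k\sigma_k\le C\sigma_K$, $\sum_k\sigma_ks_k^{1/2}=o(\sigma_K)$ and $n^{-1/2}=o(\sigma_K)$.

Since $0<\tau\le L^2$, the truncation in (4) is inactive with probability tending to one. Expanding the product, and using (13) and Remark 3, we get
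$$\widehat R-R=n\sum_{I,J}\omega_{IJ}(Y_{IJ}-EY_{IJ})+o_p(n\sigma_K), \tag{19}$$
where
$$\omega_{IJ}=\sum_k\{v_{kI}\psi_{kJ}^\top z_k+\tilde z_k\psi_{kI}w_{kJ}\},\qquad z_k=B_k^{-1}B(W_K),\quad \tilde z_k=A(V_K)A_k^{-1}.$$
The leading term in (19) is the centred sum of $g(U,T)Z$ over all claims. Here $g=h^{-2}c_{ij}\omega_{IJ}$ on the cell $(qI+i,qJ+j+1)$, and $g=0$ elsewhere. We have $|g|\le Cs^{-r}$, and the variance $\varsigma^2=n\int g^2f_2$ is at most $Cns^{2-2r}$.

**Lower bound on the variance.** For $I_K\le I<I_K+N_K$, only one term of $\omega_{IJ}$ is nonzero, and $\omega_{IJ}=V_{KI}\psi_{KJ}^\top z_K$. On this window the $V_{KI}$ sum to $1-I_K\delta\ge2s$. Their squares therefore sum to at least $4s\delta$.

The last coordinate of $z_K$ tends to $\theta^\top\!\int b\neq0$. By the definition of $\psi_K$, this coordinate equals
$$\sum_J(\psi_{KJ}^\top z_K)\,\frac{(J\delta)^{r-1}}{(r-1)!}.$$
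Cauchy–Schwarz gives $\sum_J(\psi_{KJ}^\top z_K)^2\ge c\delta s^{1-2r}$. As $f_2$ is bounded below,
$$\varsigma^2\ge cnh^{-2}\sum_{I,J}\omega_{IJ}^2\ge cns^{2-2r}.$$

**Normality.** It follows that $\sup g^2/\varsigma^2\le C/(ns^2)\le Cs^{2r-2}\to0$. Since $f_3\le(f_2f_4)^{1/2}\le Cf_2$, we obtain $n\int|g|^3f_3=o(\varsigma^3)$. The Poisson formula for the characteristic function now shows that the leading term of (19), divided by $\varsigma$, converges to $N(0,1)$.

**Variance estimation.** With $\omega$ in place of $\widehat\omega$, the statistic $\widehat\varsigma^{\,2}$ is the sum of $g(U,T)^2Z^2$ over all claims. Its mean is $\varsigma^2$ and its variance is $n\int g^4f_4=o(\varsigma^4)$.

By (11) and (12), $\sum_k\|\Delta_k\|_2\le Cs^{1/2}\to0$, and the same holds in the other direction. Hence the estimates of $z_k$ and $\tilde z_k$ in $\widehat\omega$ are consistent uniformly in $k$. The statistic $\widehat\varsigma$ is a weighted Euclidean norm of the array $\widehat\omega$. By (6), the same norm of the array $|v_{kI}||\psi_{kJ}|$, or of $|\psi_{kI}||w_{kJ}|$, has expectation at most $Cn\sigma_k$. By the triangle inequality, replacing $\omega$ with $\widehat\omega$ changes the norm by $o_p(n\sum_k\sigma_k)=o_p(\varsigma)$. Thus $\widehat\varsigma/\varsigma\to1$ in probability. ∎

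### A.7 Proof of Theorem 5.1

**Part (a).** Under [Z], the density weighted by $\zeta(Z)^\top$ is $a(u)^\top\operatorname{diag}\{b(t)\}H$. So (9) holds for $S^\zeta_k(v)$, with $b$ replaced by $\operatorname{diag}(b)H$ and with the weights $N_k^{-1}\mathbf 1(J<N_k)$ in the development direction.

These weights sum to one, and their squares sum to $\delta/s_k$. The corresponding function in (9) has $d_q\le Ch^\beta$ and $d_1\le Ch$. Its mean is
$$B_k^\zeta=\operatorname{diag}\Big\{N_k^{-1}\sum_{J<N_k}\check b(J\delta)\Big\}H,$$
whose inverse is bounded by $L^2$. Since $p$ and $\zeta$ are bounded, $\operatorname{sd}(Y^\zeta_{IJ})^2\le C/(n\delta^2)$. Lemma 3.1, (6) and (10) give
$$\begin{aligned}
|ES_k^\zeta(v_k)-A(v_k)B_k^\zeta|&\le Ch^{\beta+1}s_k, & \operatorname{sd}S_k^\zeta(v_k)&\le Cn^{-1/2},\\
|ES_k^\zeta(\psi_0)-A_0B_k^\zeta|&\le Ch^{\beta+1}, & \operatorname{sd}S_k^\zeta(\psi_0)&\le C(ns_k)^{-1/2}.
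\end{aligned}$$

Lemma A.1 therefore applies with $\nu=1$, $\Gamma_k=A_0B_k^\zeta$ and the same $x_k$ as before. For $\widehat y$ we write the density weighted by $\zeta(Z)$ as $H^\top\operatorname{diag}\{a(u)\}b(t)$ and argue symmetrically. The targets $x$ and $y$ are unchanged. Hence (14) holds with $\sigma^2=(K+1)/n\le C\log n/n$, which proves (a).

**Part (b).** We need to bound what a cell total reveals beyond its mean.

**Lemma A.2.** *Let $\pi$ be the distribution of $\sum_{z=1}^dz\,\Pi_z$, where the $\Pi_z$ are independent Poisson variables. Let their means $\lambda_z$ be differentiable in a parameter, with derivatives $\dot\lambda_z$, and let $\lambda_1>0$. Then the Fisher information satisfies*
$$\sum_{x\ge0}\frac{\dot\pi(x)^2}{\pi(x)}\le\sum_{j=1}^d\frac{j!\,\kappa_j^2}{\lambda_1^j},\qquad \kappa_j=\sum_{z=j}^d\binom zj\dot\lambda_z .$$

**Proof.** Let $\nabla\pi(x)=\pi(x-1)-\pi(x)$. The generating function of $\pi$ is $\exp\{\sum_z\lambda_z(w^z-1)\}$. Differentiating it and expanding $w^z-1$ in powers of $w-1$ gives $\dot\pi=\sum_j\kappa_j\nabla^j\pi$.

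Write $\pi=\mathrm{Po}_{\lambda_1}*\tilde\pi$, where $\mathrm{Po}_\lambda$ is the Poisson distribution with mean $\lambda$. Then $\dot\pi=g*\tilde\pi$ with $g=\sum_j\kappa_j\nabla^j\mathrm{Po}_{\lambda_1}$. Cauchy–Schwarz gives $\dot\pi^2/\pi\le(g^2/\mathrm{Po}_{\lambda_1})*\tilde\pi$. So the information is at most $\sum_x g(x)^2/\mathrm{Po}_{\lambda_1}(x)$.

Finally, $\nabla^j\mathrm{Po}_\lambda=\partial_\lambda^j\mathrm{Po}_\lambda$, and
$$\sum_x\frac{\mathrm{Po}_{\lambda+t}(x)\,\mathrm{Po}_{\lambda+t'}(x)}{\mathrm{Po}_\lambda(x)}=e^{tt'/\lambda}.$$
Differentiation at $t=t'=0$ shows that the functions $\nabla^j\mathrm{Po}_\lambda$ are orthogonal for the weight $1/\mathrm{Po}_\lambda$, with squared norms $j!\lambda^{-j}$. ∎

Take the portfolio in (b) as the reference portfolio of Appendix A.5. The aggregation argument there allows type-specific size distributions, so it gives the lower bound $ch^{\beta+1}$.

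Define $s$ by $s^{\beta+1}=\min(h,\rho_n)$. If $s\le h$, nothing more is needed. Otherwise use the path (16), which affects at most $4s^2/h^2$ observed cells. In each of them let $\lambda_z$ be the expected number of claims of size $z$. Uniformly in $\alpha$,
$$\lambda_1\ge cnh^2,\qquad |\kappa_j|\le C\epsilon nh^2s^\beta\quad(j\ge2),\qquad |\kappa_1|\le C\epsilon nh^2s^{\beta+r-1}.$$
The last bound follows from (17), because $\kappa_1$ is the derivative of the expected cell total.

Since $nh^2\ge1$, Lemma A.2 bounds the information in one cell by $C\epsilon^2(nh^2s^{2\beta+2r-2}+s^{2\beta})$. The cells are independent, so the information in the whole triangle is at most
$$C\epsilon^2\big(ns^{2\beta+2r}+s^{2\beta+2}h^{-2}\big)\le C\epsilon^2 .$$
The total variation distance between the ends of the path is at most half the integral over $\alpha$ of the square root of the information. It is thus at most $1/2$ for small $\epsilon$. Now (15) and (18) give the lower bound $cs^{\beta+1}=c\min(h,\rho_n)$. ∎

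## References

Ajne, B. (1994). Additivity of chain-ladder projections. *ASTIN Bulletin* 24, 311–318.

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *The Annals of Statistics* 37, 3099–3132.

Bischofberger, S. M., Hiabu, M. and Isakson, A. (2019). Continuous chain-ladder with paid data. arXiv:1904.01199.

Cai, T., Cai, T. T. and Zhang, A. (2016). Structured matrix completion with applications to genomic data integration. *Journal of the American Statistical Association* 111, 621–633.

Choi, J. and Yuan, M. (2023). Matrix completion when missing is not at random and its applications in causal panel data models. arXiv:2308.02364.

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications*. Chapman and Hall, London.

Goreinov, S. A., Tyrtyshnikov, E. E. and Zamarashkin, N. L. (1997). A theory of pseudoskeleton approximations. *Linear Algebra and its Applications* 261, 1–21.

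Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *The Annals of Statistics* 31, 201–224.

Hiabu, M. (2017). On the relationship between classical chain ladder and granular reserving. *Scandinavian Actuarial Journal* 2017, 708–729.

Hiabu, M., Mammen, E., Martínez-Miranda, M. D. and Nielsen, J. P. (2016). In-sample forecasting with local linear survival densities. *Biometrika* 103, 843–859.

Huang, J., Wu, X. and Zhou, X. (2016). Asymptotic behaviors of stochastic reserving: Aggregate versus individual models. *European Journal of Operational Research* 249, 657–666.

Kaashoek, M. A. and Woerdeman, H. J. (1988). Unique minimal rank extensions of triangular operators. *Journal of Mathematical Analysis and Applications* 131, 501–516.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

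Lee, Y. K., Mammen, E., Nielsen, J. P. and Park, B. U. (2015). Asymptotics for in-sample density forecasting. *The Annals of Statistics* 43, 620–651.

Lee, Y. K., Mammen, E., Nielsen, J. P. and Park, B. U. (2017). Operational time and in-sample density forecasting. *The Annals of Statistics* 45, 1312–1341.

Martínez-Miranda, M. D., Nielsen, J. P., Sperlich, S. and Verrall, R. J. (2013). Continuous chain ladder: Reformulating and generalising a classical insurance problem. *Expert Systems with Applications* 40, 5588–5603.

Norberg, R. (1993). Prediction of outstanding liabilities in non-life insurance. *ASTIN Bulletin* 23, 95–115.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Van Oirbeek, R. (2026). What paid triangles identify about reserve uncertainty: Information boundaries in loss reserving. arXiv:2610.41087.

Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT* 13, 217–232.

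Zhang, Y. (2010). A general multivariate chain ladder model. *Insurance: Mathematics and Economics* 46, 588–599.
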